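# Learning node selecting tree transducers from an optimal number of node labels

Claude

*Autonomous unpublished manuscript*

**Abstract** Carme, Gilleron, Lemay, and Niehren (2007) proved that monadic queries defined by deterministic node selecting tree transducers (NSTTs) are identifiable in polynomial time from polynomially many completely annotated trees. A complete annotation fixes the status of every node, and such a sample may contain exponentially many selected nodes.

We show that complete annotations are unnecessary, and determine how much annotation is needed. Every query defined by a deterministic NSTT with $m$ rules is identified from $O(m\log m)$ labels of single nodes, counted over the whole sample. The learner accepts arbitrary partial annotations, uses no pruning heuristic, and returns a deterministic NSTT. It runs in polynomial time even when trees are compressed by sharing subtrees, and the compressed characteristic sample is computable in polynomial time. The number of labels is optimal up to a constant factor, also for learners with unlimited time.

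**Keywords** Wrapper induction · Grammatical inference · Tree automata · Monadic queries · Partial annotation

## 1. The annotation effort in Web information extraction

A Web wrapper is often trained by a person who looks at pages and marks the nodes to be extracted, say the actor lists of all films by one director. This work consists of decisions about single nodes. We call such a decision a *label*: it names a page and a node, and says whether the node is selected. We ask how many labels are needed to teach a regular query to an efficient learner.

Carme, Gilleron, Lemay, and Niehren (2007) represent these queries by deterministic NSTTs. Their Theorem 1 states that the queries are identifiable in polynomial time from polynomially many *completely annotated* pages. It puts no polynomial bound on the number of labels. Consider the query that selects all leaves of one perfect binary tree of height $h$, and nothing in any other tree. It needs only $h+1$ rules, but the only page that distinguishes it from the empty query has $2^h$ selected nodes. Carme et al. handle partial annotations by pruning heuristics, at the price of no longer learning all queries.

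We want a learner with three properties.

*Completeness*: it identifies every query defined by a deterministic NSTT from partial annotations, and returns a deterministic NSTT.

*Economy*: the total number of labels is as small as possible.

*Efficiency*: learning and constructing the sample both take polynomial time, with equal subtrees stored only once.

We obtain all three. For a target with $m$ rules, $O(m\log m)$ labels suffice (Theorem 1), and $\Omega(m\log m)$ are necessary in the worst case (Theorem 2). The closest earlier results are of three kinds.

- *Query induction.* Lemay, Niehren, and Gilleron (2006) treat $n$-ary queries, again with complete annotations. Niehren, Champavère, Lemay, and Gilleron (2013) learn the queries that are stable under a given pruning strategy. Staworko and Wieczorek (2012) learn classes of path and twig queries from marked nodes.
- *Weighted automata.* For a deterministic NSTT with $s$ states, the pairs of a page and a selected node form a tree series of rank at most $2s$. Recording a run of the learner of Marušić and Worrell (2015) thus gives polynomially many labels. Its tables can have of the order of $s^3$ entries, however sparse the target is, and it returns a weighted automaton.
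- *Smallest counterexamples.* Improving on Ibarra and Jiang (1991), Birkendorf, Böker, and Simon (2000) efficiently learn word automata with $s$ states and $k$ letters from fewer than $ks^2$ smallest counterexamples. They reach $O(ks\log s)$ for leveled automata, and for all automata if efficiency is given up.

A bound on the number of pages does not by itself give a bound on labels. A learner for the language of annotated trees must know which annotations are correct. One label can refute an annotation, but cannot confirm it. Our learner therefore *predicts* the annotation of a page from the annotations of smaller pages, and the sample holds only the corrections. We show that the corrections on all pages together number $O(m\log m)$.

Several ingredients are classical. Weighted halving goes back to Barzdin and Freivald (1972) and Littlestone (1988), and voters that may abstain are studied by Freund, Schapire, Singer, and Warmuth (1997). Goldman, Rivest, and Schapire (1993) predict a row of a matrix by a vote among the rows that still agree with it. Goldman and Mathias (1996) turn runs of query learners into teaching sets.

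Section 2 fixes the notation. Section 3 describes what the pages below a given page reveal about the query. Section 4 shows how to annotate the next page and counts the corrections. Section 5 presents the learner and the lower bound. Routine operations on compressed trees are postponed to the appendix.

## 2. Node selecting tree transducers

### 2.1. Trees, automata, and queries

Let $\Sigma$ be a finite ordered signature and $\mathsf{Bool}=\{0,1\}$. A *page* is a tree over $\Sigma$ in which each node has zero or two children. Nodes are addresses in $\{1,2\}^*$, and $t|_\pi$ is the subtree of $t$ at $\pi$. Unranked trees are discussed at the end of Section 5.2.

An *annotated tree* $u$ is a tree over $\Sigma\times\mathsf{Bool}$. Erasing its Booleans gives a page $\bar u$, and $u$ is an *annotation* of $\bar u$. The *empty annotation* carries 0 everywhere. A *partial annotation* assigns Booleans to some of the nodes.

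A *context* $C$ is an annotated tree in which one leaf is replaced by a hole. We write $C[u]$ for the result of filling the hole, $\bar C$ for $C$ without Booleans, and $\circ$ for the context consisting of the hole alone.

A *query* $q$ maps each page $t$ to a set $q(t)$ of its nodes. The annotation of $t$ that carries 1 exactly on these nodes is $t\times q(t)$. A *tree automaton* has rules $\alpha\to p$ and $\alpha(p_1,p_2)\to p$, and a set of final states. It is *deterministic* if no two rules have the same left-hand side. Rules may be missing.

*Definition 1.* An NSTT is a tree automaton $A$ over $\Sigma\times\mathsf{Bool}$ that accepts at most one annotation of each page. Its query $q_A$ selects the nodes carrying 1 in this annotation, and selects nothing if no annotation is accepted.

Until Section 5.3 we fix a deterministic NSTT $A$ with $m\ge2$ rules, and put

$$q=q_A,\qquad L=\{t\times q(t)\mid q(t)\neq\emptyset\},\qquad M=4m.$$

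Add to the states of $A$ a bit recording whether a 1 has been read, and remove unreachable states. This yields a deterministic automaton $A^+$ for $L$ with at most $M$ rules and $M$ states. The language $L$ is *functional*: it contains at most one annotation of each page.

### 2.2. Compressed trees and their order

All trees, contexts, and partial annotations are stored as directed acyclic graphs in which equal subtrees are shared. Let $\mathrm{dag}(t)$ be the number of distinct subtrees of $t$. Polynomial time refers to this representation and to $|\Sigma|$.

We order trees first by their number of nodes, then by root symbol, then by left subtree, and then by right subtree. In this total order $\prec$, each tree has finitely many predecessors, and proper subtrees are smaller. Moreover,

$$r\prec r'\quad\text{implies}\quad \bar C[r]\prec\bar C[r']. \tag{1}$$

For an automaton $G$ and annotated trees $u,v$, define two sets of pages, where $C$ ranges over all contexts:

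$$\begin{aligned}
\mathrm{Live}(G,u)&=\{\bar C[\bar u]\mid G\text{ accepts }C[u]\},\\
\mathrm{Sep}(G,u,v)&=\{\bar C[\bar u]\mid G\text{ accepts exactly one of }C[u]\text{ and }C[v]\}.
\end{aligned}$$

**Lemma 1.**

(a) *The least tree accepted by an automaton with $z$ states has at most $z$ distinct subtrees. In polynomial time, one can compute it or find that no tree is accepted.*

(b) *If $G$ is deterministic with $z$ states, automata with $O(z^2+\mathrm{dag}(u))$ states for $\mathrm{Live}(G,u)$ and $\mathrm{Sep}(G,u,v)$ can be built in polynomial time.*

(c) *In polynomial time, one can find the lexicographically first node at which two partial annotations of a page have opposite values. One can also restrict a partial annotation to a given node, or to the inside or outside of a given list of subtrees.*

The proof is in Appendix A.

## 3. What the smaller pages reveal

### 3.1. Tables

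Let $P$ be a finite initial segment of the pages. The following notions depend only on the values of $q$ on $P$.

*Definition 2.* An annotated tree $u$ is *$P$-live* if $C[u]\in L$ for some context $C$ with $\bar C[\bar u]\in P$. It *reduces* to $v$, written $u\Rightarrow_P v$, if $\bar v\prec\bar u$ and

$$C[u]\in L\iff C[v]\in L\qquad\text{for all }C\text{ with }\bar C[\bar u]\in P.$$

The *kernel* $K_P$ consists of the $P$-live trees that reduce to no tree. The set $\Lambda_P$ of *entries* consists of the $P$-live trees whose children, if any, belong to $K_P$.

**Lemma 2.**

(a) *The relation $\Rightarrow_P$ is transitive, and $u\Rightarrow_P v$ implies $D[u]\Rightarrow_P D[v]$ for every context $D$. Subtrees and reducts of $P$-live trees are $P$-live.*

(b) *Every $P$-live tree belongs to $K_P$ or reduces to an element of $K_P$. The kernel is closed under subtrees, so $K_P\subseteq\Lambda_P$.*

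(c) *As $P$ grows, $K_P$ and $\Lambda_P$ can only grow, and $\Rightarrow_P$ can only shrink.*

(d) *We have $|\Lambda_P|\le M$, and $\bar b\in P$ for every $b\in\Lambda_P$.*

**Proof:** If $\bar v\prec\bar u$ and $\bar C[\bar u]\in P$, then $\bar C[\bar v]\in P$ by (1). This gives transitivity and the liveness of reducts. The rest of (a) follows by composing contexts. Part (b) follows from (a), since $\prec$ is well founded. Part (c) is immediate from the definitions.

For (d), note that $A^+$ has a run on every $P$-live tree. Suppose that distinct trees $k_1,k_2\in K_P$ reach the same state. They are then interchangeable in all contexts, and some context puts both into $L$. Functionality gives $\bar k_1\ne\bar k_2$, so one reduces to the other, a contradiction. Hence an entry is determined by the rule of $A^+$ applied at its root, and $|\Lambda_P|\le M$. Finally, the page of an entry is a subtree of a page in $P$. □

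The *table* $T_P$ consists of $\Lambda_P$, the restriction of $\Rightarrow_P$ to $\Lambda_P$, and $\Lambda_P\cap L$. By Lemma 2(b), the table determines $K_P$.

It also determines a deterministic automaton $H_P$ with states $K_P$ and final states $K_P\cap L$. For each entry $b$, of the form $\alpha$ or $\alpha(k_1,k_2)$, there is one rule with left-hand side $b$. Its target is $b$ if $b\in K_P$, and otherwise the first element of $K_P$ to which $b$ reduces. In particular, $H_P$ evaluates each kernel tree to itself.

An automaton is *exact* on a page if it accepts precisely those annotations of the page that belong to $L$.

**Lemma 3.** *The automaton $H_P$ is exact on all pages in $P$.*

**Proof:** Induction on $u$, using Lemma 2(a), shows:

$$\text{if }H_P\text{ evaluates }u\text{ to }k,\text{ then }u=k\text{ or }u\Rightarrow_P k. \tag{2}$$

When $\bar u\in P$, the context $\circ$ then gives $u\in L\iff k\in L$.

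It remains to show that $H_P$ has a run on every $P$-live tree, since this includes each $u\in L$ with $\bar u\in P$. A $P$-live leaf is an entry. If $\alpha(u_1,u_2)$ is $P$-live, then by induction its children evaluate to some $k_1,k_2$. By (2) and Lemma 2(a), the tree $\alpha(k_1,k_2)$ is $P$-live. It is therefore an entry and has a rule. □

### 3.2. Passing to the next page

For the page $t$ under consideration, let $P=\{r\mid r\prec t\}$ and $P'=P\cup\{t\}$. We write $K,\Lambda,\Rightarrow,T,H$ for the objects of $P$, and add primes for those of $P'$.

**Lemma 4.** *The table $T'$ is computable from $T$ and $t\times q(t)$ in time polynomial in their sizes and $M$.*

**Proof:** Remove all annotations of $t$ from $L(H)$, and add $t\times q(t)$ if $q(t)\ne\emptyset$. A product construction gives a deterministic automaton $G$ for this language, and $G$ is exact on $P'$. So $u$ is $P'$-live if and only if $\mathrm{Live}(G,u)$ has an element $\preceq t$. For $\bar v\prec\bar u$, we have $u\Rightarrow' v$ if and only if $\mathrm{Sep}(G,u,v)$ has no such element. Lemma 1 decides both conditions.

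Start with an empty kernel. Among the untreated trees $\alpha$ and $\alpha(k_1,k_2)$ over the kernel found so far, take one with least page. Record it as an entry if it is $P'$-live. Add it to the kernel if, in addition, it reduces to no kernel tree found so far. Repeat until no untreated tree remains.

Since $K'$ is closed under subtrees, induction shows that all its elements with smaller pages have been found when a tree is treated. The classification is thus correct by Lemma 2(b), and at the end all entries have been found. At most $2|\Sigma|(M^2+1)$ trees are treated, each with at most $M+1$ distinct subtrees. The reductions between entries and the set $\Lambda'\cap L$ are then obtained from $G$. □

*Definition 3.* The page $t$ is *quiet* if $T'=T$. It is *novel* if $K'\ne K$ or $\Lambda'\neq\Lambda$.

By Lemma 2, at most $2M$ pages are novel.

**Lemma 5.** *The page $t$ is quiet if and only if*

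(i) *$H$ is exact on $t$, and*

(ii) *$b\Rightarrow d$ implies $b\Rightarrow' d$ for all $b,d\in\Lambda$.*

*At most $M^2+M$ pages are not quiet, and each of them has $O(M^2)$ distinct subtrees.*

**Proof:** If $t$ is quiet, then (ii) holds and $H=H'$, so Lemma 3 gives (i).

Conversely, assume (i) and (ii), and let $u$ be $P'$-live. Since $H$ is exact on $P'$, it evaluates $u$ to some $k\in K$. By (ii), the proof of (2) gives $u=k$ or $u\Rightarrow' k$. Hence $K'=K$. If $u\in\Lambda'$, its children evaluate to themselves, so the existence of a run on $u$ means that $u\in\Lambda$. Thus $T'=T$.

A page that is not quiet adds an entry or removes a reduction between entries for good. This happens at most $M+M^2$ times. Such a page is the least page underlying the symmetric difference of $L(H)$ and $L$, or the least element of some $\mathrm{Sep}(A^+,b,d)$ with $b\Rightarrow d$ in $T$. These sets have automata with $O(M^2)$ states, so Lemma 1(a) applies. □

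## 4. Annotating a page with few corrections

We now determine $t\times q(t)$ from the table $T$, with the help of a teacher. A *proposal* is a partial annotation of $t$. The teacher confirms it if it agrees with $q(t)$ wherever it is defined. Otherwise the teacher returns a *correction*: the lexicographically first wrong node, with its true value. This extends the correct labeling query of Carme et al. to partial annotations.

We count corrections only, because confirmations will cost nothing in Section 5. All free choices below are resolved in a fixed order, so a run depends only on $t$, $T$, and the answers.

### 4.1. Voting and sieving

**Lemma 6.** *There is a polynomial time procedure `vote` with the following behavior. Its input is a node $\pi$ and a list of annotations of $t|_\pi$, with positive rational weights of sum $W$ and minimum $w_0$. It returns the true annotation of $t|_\pi$ if that is on the list, and fails otherwise. It receives at most $1+\log_2(W/w_0)$ corrections. If the true annotation has total weight $W^*>0$, it receives at most $\log_2(W/W^*)$ corrections.*

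**Proof:** An empty list fails at once, without corrections. While two remaining candidates differ, take a node where they differ. Propose for this node the value with larger remaining weight, and discard the candidates that the answer refutes. Each step discards at least one candidate and keeps at least one. Each correction at least halves the remaining weight.

When all remaining candidates are equal, propose this annotation. The proposal is confirmed exactly when the true annotation was on the list. □

A context $C$ with $\bar C[r]=t$ for some $r$ is a partial annotation of $t$, defined outside the subtree at its hole. We call it *right* if it agrees with $q(t)$ there. Different contexts abstain on different nodes, so plain halving does not apply to them.

**Lemma 7.** *There is a polynomial time procedure `sieve` that determines which of $N$ such contexts are right, with at most $1+\log_{8/7}N$ corrections.*

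**Proof:** It suffices to describe a round that decides at least $N/8$ contexts with at most one correction. The round is then repeated on the undecided contexts.

Let $Z$ be the set of nodes at which at least $N/4$ contexts are defined. Its complement is a union of subtrees rooted at holes, so we can restrict all contexts to $Z$ by Lemma 1(c).

We claim that more than $N/2$ contexts are defined only within $Z$. This is clear if $Z$ contains all nodes. Otherwise let $v_1$ and $v_2$ be the lexicographically first and last nodes outside $Z$. Each has more than $3N/4$ of the $N$ holes among its prefixes. So more than $N/2$ holes are prefixes of both, and hence of all nodes outside $Z$. This proves the claim.

The round has two steps, and ends at the first correction.

1. While two unrefuted contexts have opposite values at a node of $Z$, propose the majority value among all contexts of the round that are defined there. A confirmation refutes at least one of the two.
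2. Propose each unrefuted context, restricted to $Z$.

After a correction in step 1, at least $N/8$ contexts are refuted. After a correction at node $v$ in step 2, all contexts defined at $v$ are refuted, since the previously unrefuted ones agree there. These are at least $N/4$. If there is no correction, every context defined only within $Z$ has been refuted or confirmed. □

### 4.2. The annotation procedure

Let $r$ be a subtree of $t$, and let $d\in\Lambda$ satisfy $\bar d\prec r$. We denote by $\mathrm{ctx}(r,d)$ the first context $C$ with

$$\bar C[r]=t\quad\text{and}\quad C[d]\in L,$$

if there is one. For all other arguments, $\mathrm{ctx}$ is undefined. Since $\bar C[\bar d]\prec t$, Lemma 3 allows us to replace $L$ by $L(H)$ in this definition. Thus $\mathrm{ctx}(r,d)$ is computable from $t$ and $T$ in polynomial time (Appendix A).

A reduction $b\Rightarrow d$ between entries now makes a prediction: if $C[d]$ is a correct annotation, then so should be $C[b]$. We give this prediction the weight $1/c(b)$, where

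$$c(b)=1+|\{d\in\Lambda\mid b\Rightarrow d\}|.$$

The procedure in Fig. 1 first lets these predictions vote. If all are wrong, it finds a right context with a smallest hole and reads the annotation inside the hole.

```
annotate(t, T)
  // phase 1 //
  list ← the empty annotation of t, with weight 1/4
  For all b ⇒ d in T such that C = ctx(page of b, d) is defined
      add C[b] to list, with weight 1/c(b)
  If vote(root, list) succeeds then return its result
  // phase 2 //
  apply sieve to the context ∘ and all contexts ctx(r, d)
  C ← a right one among them whose hole π has the least subtree t|π
  dict ← Λ
  Return C[read(π)]

read(π)
  list ← the annotations of t|π in dict, each with weight 1
  If vote(π, list) succeeds then return its result
  propose 0 for the node π, and so obtain its value
  u ← the annotation of t|π with this value at the root and,
      if π is not a leaf, with children read(π1) and read(π2)
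  add u to dict, and return u
```

**Fig. 1** Annotating one page

The context $\circ$ is always right, so the choice in phase 2 is possible. By Lemmas 6 and 7, `annotate` returns $t\times q(t)$.

### 4.3. Counting the corrections

We measure the progress made on $t$ by the reductions between old entries that it destroys:

$$c^-(b)=1+|\{d\in\Lambda\mid b\Rightarrow' d\}|,\qquad
\Delta(t)=\sum_{b\in\Lambda}\ln\frac{c(b)}{c^-(b)}.$$

All terms of this sum are nonnegative. We also put $j(t)=|\Lambda'\setminus\Lambda|$.

**Lemma 8.** *If $t$ is not novel, phase 1 succeeds with at most $8\Delta(t)$ corrections.*

**Proof:** Write $w=t\times q(t)$ and $\Delta=\Delta(t)$, and let $x$ be the number of corrections. Suppose that the candidate $C[b]$ of a reduction $b\Rightarrow d$ differs from $w$. Then $C[b]\notin L$ and $C[d]\in L$, so $b\Rightarrow' d$ fails. The total weight of these wrong candidates is therefore at most

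$$\sum_{b\in\Lambda}\frac{c(b)-c^-(b)}{c(b)}\le\Delta .$$

If $q(t)=\emptyset$, then $w$ has weight at least $1/4$. Lemma 6 gives $2^x\le1+4\Delta\le e^{4\Delta}$, and hence $x\le8\Delta$.

Now let $q(t)\ne\emptyset$, so that $w\in L$. Since $t\notin P$, we have $w\notin K=K'$. Write $w=D[b]$, where $b$ is a minimal subtree outside $K'$. Then $b\in\Lambda'=\Lambda$, and $c^-(b)\ge2$ by Lemma 2(b).

Let $d\in\Lambda$ satisfy $b\Rightarrow' d$. Then $D[d]\in L$, so $C=\mathrm{ctx}(\bar b,d)$ is defined. From $C[d]\in L$ and $b\Rightarrow' d$ we get $C[b]\in L$, and functionality gives $C[b]=w$. Thus $w$ is on the list with weight

$$W^*\ \ge\ \frac{c^-(b)-1}{c(b)}\ \ge\ \frac{c^-(b)}{2c(b)}\ \ge\ \tfrac12e^{-\Delta}.$$

Lemma 6 yields

$$2^x\le1+\frac{1/4+\Delta}{W^*}\le1+\tfrac12(1+4\Delta)e^{\Delta}\le1+\tfrac12e^{5\Delta}.$$

If $x\ge1$, then $2^x-1\ge2^{x-1}$, so $2^x\le e^{5\Delta}$ and $x\le8\Delta$. □

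**Lemma 9.** *If $t$ is novel, `annotate` receives $O((j(t)+1)\log M)$ corrections and calls `read` at most $2j(t)+1$ times.*

**Proof:** The weights in phase 1 are at least $1/M$ and sum to at most $M+1$. This phase thus costs $O(\log M)$ corrections. Suppose that it fails. Then $q(t)\ne\emptyset$, so $w=t\times q(t)$ belongs to $L$. By Lemma 5, `sieve` is applied to $O(M^3)$ contexts, which again costs $O(\log M)$ corrections.

Let $\pi$ be the hole chosen in phase 2, and let $u=w|_\pi$. We claim that $u\in\Lambda'$. Otherwise, since $u$ is $P'$-live, it has a child $b$ outside $K'$. So $b\Rightarrow' k$ for some $k$. Write $w=D[b]$. Then $D[k]\in L$ and $\bar D[\bar k]\prec t$, so $k$ is already $P$-live. Take $d\in K$ with $k=d$ or $k\Rightarrow d$. Every context $C$ with $\bar C[\bar b]=t$ satisfies $\bar C[\bar k]\in P$, and hence

$$C[b]\in L\iff C[k]\in L\iff C[d]\in L.$$

Taking $C=D$ shows that $C_0=\mathrm{ctx}(\bar b,d)$ is defined. Taking $C=C_0$ shows that $C_0[b]\in L$, so $C_0[b]=w$. Thus $C_0$ is right, and the subtree at its hole is $\bar b\prec\bar u$. This contradicts the choice of $\pi$ and proves the claim.

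It follows that all subtrees of $u$ belong to $\Lambda'$, so `dict` always remains a subset of $\Lambda'$. A call of `read` whose vote fails adds a new element to `dict`, since its recursive calls add only proper subtrees. Hence at most $j(t)$ of these votes fail, and there are at most $2j(t)+1$ calls. Each call itself receives at most $2+\log_2M$ corrections. □

It remains to bound the sum of the $\Delta(t)$. One new entry can become a reduct of many old entries at once. The next proof shows that its total effect is nevertheless logarithmic.

**Lemma 10.** *The sum of $\Delta(t)$ over all pages is at most $2M\ln M$.*

**Proof:** Let $\Phi=\sum_{b\in\Lambda}\ln c(b)$, and define $\Phi'$ likewise from $T'$. We show that

$$\Phi'\le\Phi-\Delta(t)+2j(t)\ln M. \tag{3}$$

Replacing $\Rightarrow$ by $\Rightarrow'$ on the old entries lowers the potential by exactly $\Delta(t)$. Now insert the new entries one at a time, computing all counts with $\Rightarrow'$ among the entries present. The term of an inserted entry $u$ is at most $\ln M$. The only other terms that change belong to the entries $b_1,\dots,b_g$ already present with $b_i\Rightarrow' u$. Each of their counts grows by one.

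These entries have distinct pages. Indeed, suppose that $\bar b_i=\bar b_h$, and take $C$ with $C[b_i]\in L$ and $\bar C[\bar b_i]\in P'$. Then $C[u]\in L$, and so $C[b_h]\in L$. Functionality gives $b_i=b_h$.

We may thus assume that $\bar b_1\prec\dots\prec\bar b_g$. If $h<i$ and $\bar C[\bar b_i]\in P'$, then also $\bar C[\bar b_h]\in P'$, and

$$C[b_i]\in L\iff C[u]\in L\iff C[b_h]\in L.$$

So $b_i\Rightarrow' b_h$ for all $h<i$, and the count of $b_i$ before the insertion is at least $i$. The terms of $b_1,\dots,b_g$ therefore grow in total by at most

$$\sum_{i=1}^g\ln\frac{i+1}{i}=\ln(g+1)\le\ln M.$$

This proves (3). The potential starts at 0 and is never negative, and $\sum_tj(t)\le M$. Summing (3) proves the lemma. □

**Proposition 1.** *Run `annotate` on every page $t$, with the table of the pages below $t$. Each run takes time polynomial in $\mathrm{dag}(t)$ and $m$. Quiet pages cause no corrections, and all pages together cause $O(m\log m)$ corrections.*

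**Proof:** The time bound follows from Lemmas 6–9. A quiet page is not novel and has $\Delta(t)=0$, so it causes no corrections by Lemma 8. By Lemmas 8 and 10, the pages that are not novel cause at most $16M\ln M$ corrections. There are at most $2M$ novel pages, and their values $j(t)$ sum to at most $M$. By Lemma 9, they cause $O(M\log M)$ corrections. □

## 5. Learning NSTTs from partially annotated examples

### 5.1. Identification from polynomial time and few labels

We use the model of Gold (1978) and de la Higuera (1997), with labels as data. A *label* is a triple $(t,v,\beta)$ of a page, one of its nodes, and a Boolean. A *sample* is a finite set of labels that never gives both values to the same node of the same page. It is *consistent* with a query $q$ if each of its labels satisfies $\beta=1\iff v\in q(t)$. We write $|S|$ for the number of labels of $S$, and $\|S\|$ for its length with compressed pages.

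*Definition 4.* Queries represented by deterministic NSTTs are *identifiable from polynomial time and $f(m)$ labels* if there is an algorithm with the following properties.

- On every sample $S$, it returns in time polynomial in $\|S\|$ a deterministic NSTT whose query is consistent with $S$.
- Every deterministic NSTT $A$ with $m\ge2$ rules has a *characteristic sample* $\mathrm{char}(A)$, consistent with $q_A$ and with at most $f(m)$ labels. On every $S\supseteq\mathrm{char}(A)$ consistent with $q_A$, the algorithm returns an NSTT for $q_A$.

A completely annotated page is a set of labels, one per node. For polynomial $f$, Definition 4 therefore implies identifiability in the sense of Carme et al. (2007, Definition 7): annotate the pages of $\mathrm{char}(A)$ completely.

### 5.2. The learning algorithm

The learner answers its own proposals from the sample. It takes the first label that contradicts a proposal as the correction, and treats the absence of such a label as a confirmation.

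It cannot visit all pages, so it must skip quiet ones. It must also find pages that are not quiet but cause no correction, because these need not occur in the sample.

Call a page *contested* by the table $T$ if it belongs to $\mathrm{Sep}(H,b,d)$ for some $b\Rightarrow d$ in $T$, or if $H$ accepts two of its annotations, or if $H$ accepts its empty annotation. By Lemma 1(b) and a product construction, the contested pages have an automaton of polynomial size. So the least of them is computable in polynomial time. By Lemma 3, no page of $P$ is contested by $T_P$.

**Lemma 11.** *Let $T$ be the table of the pages below $t$. If $t$ is contested by $T$, then it is not quiet. If it is not contested and causes no correction, then it is quiet.*

**Proof:** Conditions (i) and (ii) of Lemma 5 exclude all three ways of being contested. This proves the first statement.

For the second, note that $H$ accepts at most one annotation of $t$, and this annotation is not empty. It also accepts every candidate $C[b]$ of phase 1, because it accepts $C[d]$ and $t\notin\mathrm{Sep}(H,b,d)$.

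If $H$ accepts no annotation of $t$, the list contains only the empty annotation. As there is no correction, $q(t)=\emptyset$.

Suppose that $H$ accepts an annotation $w$ of $t$. Since $w\notin K$, we can write $w=D[b]$ with $b$ a minimal subtree outside $K$. The run on $w$ shows that $b\in\Lambda$, so $c(b)\ge2$. For every entry $d$ with $b\Rightarrow d$, the automaton $H$ accepts $D[d]$, so $\mathrm{ctx}(\bar b,d)$ is defined. Thus $w$ has weight at least $(c(b)-1)/c(b)\ge1/2$. Its only competitor is the empty annotation, of weight $1/4$. In the absence of corrections, `vote` therefore returns $w$, and $w=t\times q(t)$.

In both cases $H$ is exact on $t$. Since $t$ belongs to none of the sets $\mathrm{Sep}(H,b,d)$, condition (ii) of Lemma 5 holds as well. □

```
learn(S)
  T ← the empty table
  While some page is contested by T, or occurs in S and is unvisited
      t ← the least such page, now marked as visited
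      w ← annotate(t, T), with proposals answered from S
      T ← the table computed from T and w by Lemma 4
  Return the automaton H of T
```

**Fig. 2** Learning from node labels

**Theorem 1.** *Monadic queries represented by deterministic NSTTs are identifiable from polynomial time and $O(m\log m)$ labels, with a constant independent of $\Sigma$. The sample $\mathrm{char}(A)$ is computable from $A$ in polynomial time. On its consistent supersets, the learner returns a deterministic NSTT with at most $4m$ rules.*

**Proof:** *The sample.* Let $\mathrm{char}(A)$ consist of all corrections in Proposition 1. If there are fewer than $m$, add correct labels on one page with $O(m)$ nodes until there are $m$. The sample has $O(m\log m)$ labels.

To compute it, only the pages that are not quiet need to be visited. By Lemma 5, the next such page is the least page that underlies the symmetric difference of $L(H)$ and $L$, or belongs to some $\mathrm{Sep}(A^+,b,d)$ with $b\Rightarrow d$ in the current table. Lemma 1 computes this page, its true annotation, and the answers to all proposals. Lemma 4 computes the next table. There are at most $M^2+M$ such steps.

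*Consistent supersets.* Let $S\supseteq\mathrm{char}(A)$ be consistent with $q$, and run Fig. 2. We show by induction that, whenever a page $t$ is chosen, the current table is that of the pages below $t$.

Consider in increasing order the pages skipped since the previous visit, or since the start. They are not contested by the current table. They do not occur in $S$, so they cause no corrections. By Lemma 11 each is quiet, and the table remains valid up to $t$.

On $t$, the sample answers each successive proposal exactly as the teacher would. A correct proposal contradicts no label. For a wrong proposal, the label of its first wrong node belongs to $\mathrm{char}(A)$, and no correct label of an earlier node contradicts it. Hence $w=t\times q(t)$, and Lemma 4 produces the next table. All pages still available for selection are larger than $t$. This completes the induction.

Every visited page occurs in $S$ or, by Lemma 11, is not quiet. So there are at most $|S|+M^2+M$ iterations. Since $M\le4|S|$, the total time is bounded by a fixed polynomial in $\|S\|$.

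When the loop ends, Lemma 11 shows successively that all later pages are quiet. By Lemma 3, the final automaton is exact on every page. It thus recognizes $L$ and is a deterministic NSTT for $q$, with at most $M$ rules.

*Arbitrary samples.* Run Fig. 2 with the polynomial time bound just obtained. Keep the result if the run ends normally with a deterministic NSTT consistent with $S$. This can be tested in polynomial time (Appendix A).

Otherwise, annotate each page of $S$ by 1 at its positively labeled nodes and by 0 elsewhere. Return the deterministic automaton that accepts exactly these annotated trees, using their distinct subtrees as states. It is an NSTT consistent with $S$. It has polynomial size, because only the paths to labeled nodes need to be unshared. □

The theorem also holds for unranked trees. Carme et al. (2007, Section 3.2) identify deterministic stepwise NSTTs, rule for rule, with deterministic NSTTs on Curried binary encodings. Only leaves of valid encodings can be selected. All other labels are known to be 0, so the learner supplies them itself when answering proposals. They can be omitted from $\mathrm{char}(A)$, which is then padded with labels of leaves of a valid encoding.

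### 5.3. Optimality

The lower bound combines the kind of automata that give DFAs their large VC dimension (Ishigami & Tani, 1997) with the edge counting argument of Kirkpatrick, Simon, and Zilles (2019).

**Theorem 2.** *Let $|\Sigma|\ge2$ and $m\ge16$. For every learner, regardless of its running time, there is a deterministic NSTT with at most $m$ rules whose characteristic samples have at least $\frac m{16}(\log_2m-3)$ labels.*

**Proof:** Let $a,c\in\Sigma$ be distinct and $\ell=\lfloor\log_2m\rfloor-2$. Encode words over $\{a,c\}$ as pages by $\mathrm{comb}(\varepsilon)=a$ and $\mathrm{comb}(x\sigma)=a(\mathrm{comb}(x),\sigma)$.

For $g:\{a,c\}^\ell\to\{0,1\}^\ell$, define a query $q_g$ as follows. For $|x|=\ell$ and $0\le i<\ell$, it selects the leftmost leaf of $\mathrm{comb}(xa^i)$ if bit $i+1$ of $g(x)$ is 1. It selects nothing else.

A deterministic NSTT for $q_g$ has the following rules, where $\sigma\in\{a,c\}$ and $y$ is a bit string:

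$$\begin{aligned}
&(\sigma,0)\to[\sigma],\qquad (a,1)\to\langle\varepsilon\rangle,\\
&(a,0)(\langle x\rangle,[\sigma])\to\langle x\sigma\rangle &&\text{for }|x|<\ell-1,\\
&(a,0)(\langle x\rangle,[\sigma])\to g(x\sigma) &&\text{for }|x|=\ell-1,\\
&(a,0)(y,[a])\to y\text{ without its first bit} &&\text{for }2\le|y|\le\ell.
\end{aligned}$$

The final states are the bit strings beginning with 1. There are fewer than $2^{\ell+2}\le m$ rules.

These queries form a Boolean cube of dimension $D=\ell2^\ell$, in which two neighbors differ on exactly one node of one page. Fix a characteristic sample for each query. For any two neighbors, at least one of their samples labels this node. Otherwise the union of the samples would be consistent with both queries, and the learner would have to return both.

The cube has $2^D$ vertices and $D2^{D-1}$ edges, and each label in the sample of a vertex accounts for at most one edge. Some sample therefore has at least $D/2\ge\frac m{16}(\log_2m-3)$ labels. □

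## 6. Conclusion

The identification theorem for deterministic NSTTs holds in a stronger form:

- the learner takes arbitrary partial annotations and identifies all queries of the class;
- the whole characteristic sample has $O(m\log m)$ node labels, which is optimal up to a constant factor;
- both learner and teacher run in polynomial time on compressed pages.

As in the original theorem, the characteristic pages are determined by the target and need not occur on a given Web site. Our analysis also relies on treating pages in increasing order. We leave open whether $O(m\log m)$ corrections suffice for a polynomial time interactive learner whose counterexample pages are chosen arbitrarily.

## A. Operations on compressed trees

**Proof of Lemma 1:** Equality of compressed trees is tested by merging equal subtrees bottom-up. To compare distinct trees, compute their sizes in binary and descend along a single path.

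(a) We use the method of Knuth (1977). For each reachable state $p$, let $\mu(p)$ be the least tree evaluating to $p$. If a run on $\mu(p)$ ends with the rule $\alpha(p_1,p_2)\to p$, then monotonicity gives $\mu(p)=\alpha(\mu(p_1),\mu(p_2))$. So the trees $\mu(p)$ are closed under subtrees, which gives the size bound.

To compute them, consider the rules whose argument states are settled and whose target is not. Choose one that produces the least tree, and settle its target. This is correct because an unsettled state with least $\mu$ has an optimal rule whose arguments are all settled.

(b) Complete $G$ with a sink state. The new automaton has three kinds of states. Subtrees of $\bar u$ recognize an occurrence of $\bar u$. States of $G$ evaluate the parts of $C$ without the hole, guessing their annotations. Pairs of states of $G$ follow the path from the hole to the root, starting with the states reached on $u$ and $v$.

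For $\mathrm{Sep}$, a pair is final if exactly one component is final. For $\mathrm{Live}$, take $v=u$ and require the first component to be final.

(c) Regard partial annotations as trees over $\Sigma\times\{0,1,*\}$. For each pair of their subtrees with the same page, compute bottom-up whether it contains a conflict. Then descend to the first conflict. For restrictions, unshare the paths to the given addresses and replace the excluded parts by copies carrying $*$. An address of $t$ has length less than $\mathrm{dag}(t)$, so the result has polynomial size. □

The annotations of a page $t$ are recognized by a deterministic automaton whose states are the subtrees of $t$. Its product with $A^+$ yields $t\times q(t)$ by Lemma 1(a), or shows that $q(t)=\emptyset$.

To compute $\mathrm{ctx}(r,d)$, take the product of the same automaton with $H$ and with an automaton that requires exactly one hole. Let the hole evaluate to $r$ in the first component and to the state of $d$ in the second. Lemma 1(a) gives the context.

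Finally, an automaton is an NSTT if its product with itself accepts no pair of distinct annotations of one page. This is an emptiness test. Consistency with a sample is checked by computing the accepted annotation of each page and following the labeled addresses.
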